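# How Many Setpoint Trajectories Certify Multistage Power Flexibility? Sharp Bounds for Scenario Models with Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution system with energy storage can offer the transmission system an interval of aggregate power in each of $T$ periods, provided it can follow any setpoints in these intervals as they arrive. Xie and Chen (2025) showed that, for convex storage models, the best offer is found by enumerating $2^T$ extreme trajectories. This paper determines what fewer trajectories can certify in the worst case, when flexibility is a weighted sum of interval widths. First, for convex models and integers $2\le m\le T/3$, we show that $\Theta(m2^{T/m})$ trajectories are necessary and sufficient to bound the optimum within a factor $m$. The lower bound holds for five ideal storage units on a DC network, however the trajectories are chosen. Second, if every set of $2^k$ extreme trajectories can be followed without anticipation, where $1\le k\le T-1$, then the offer becomes feasible when its widths are multiplied by $k/(T-1)$. This constant is exact, and it remains asymptotically exact on radial networks as $k\to\infty$. Third, consider $T\ge6$ periods and $n$ lossy units that cannot charge and discharge simultaneously. The best factor that any fixed number of trajectories can guarantee then lies between $2^{n(T-5)-1}$ and $2^{nT+1}$. This lower bound uses a meshed network and additional ideal units.

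**Keywords:** OR in energy, multistage robust optimization, power flexibility aggregation, scenario approximation, lower bounds

## 1. Introduction

Energy storage systems (ESSs), flexible loads and small generators allow a distribution system operator (DSO) to vary the power it draws from the transmission grid. A convenient way to report this ability is to give the transmission system operator (TSO) one interval for each period. The TSO later picks a setpoint from each interval. Storage makes the promise hard to verify, because the DSO must choose its states of charge (SoCs) before it learns the later setpoints.

Xie and Chen (2025) formulate the search for the best offer as a multistage robust optimization (RO) problem. For convex ESS constraints, they prove that it suffices to test the $2^T$ trajectories made of interval endpoints. This Enumeration model is already out of reach at $T=24$ in their experiments. For longer horizons they compute feasible offers by inner approximations and assess them with outer approximations that discard nonanticipativity.

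It is natural to look for something in between, by keeping nonanticipativity and testing a moderate number of well-chosen trajectories. We describe an offer as a *box* $(l,w)$ with intervals $[l_t,l_t+w_t]$, where $w_t\ge0$.

**Definition 1 (Scenario test).** A *scenario* is a vector $\xi\in[0,1]^T$, and its setpoints are $p_t(\xi)=l_t+\xi_tw_t$. The box *passes* a set $\Xi$ of scenarios if each $\xi\in\Xi$ can be given a feasible schedule that delivers $p(\xi)$, in such a way that the decisions of period $t$ depend only on $\xi_1,\dots,\xi_t$. The box is *feasible* if it passes $[0,1]^T$.

Maximizing flexibility over the boxes that pass $\Xi$ bounds the true optimum from above. We ask how large $\Xi$ must be for this bound to be accurate. The set may contain interior points and may be tailored to the system, so the question covers sampling and adaptive scenario generation. Flexibility is measured by a weighted sum of widths, and $\log$ has base 2.

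Our contributions are the following.

1) *Number of scenarios.* For convex ESS constraints and integers $2\le m\le T/3$, a fixed set of at most $2m2^{T/m}$ scenarios gives an upper bound and a feasible offer that differ by a factor $m$. On a DC network with five ideal ESSs, no set of at most $m2^{T/m}/8$ scenarios bounds the optimum within that factor. An exact bound can require $2^T$ scenarios.

2) *An exact constant.* Let $1\le k\le T-1$. Under convex ESS constraints, a box that passes every test with $2^k$ extreme scenarios becomes feasible when its widths are multiplied by $k/(T-1)$. No larger constant is valid.

3) *Radial networks.* On a radial DC network with five ideal ESSs, every set of $N$ scenarios can overestimate flexibility by a factor $(T-2)/(\log N+4\sqrt{\log N})$. The order $T/\log N$ already occurs with three ideal ESSs behind one line.

4) *Effect of complementarity.* Let $T\ge6$, and let $n$ lossy ESSs be forbidden to charge and discharge simultaneously. For every $N$, there is a meshed system with additional ideal ESSs on which every set of $N$ scenarios overestimates flexibility by more than $2^{n(T-5)-1}$. A fixed finite set always achieves $2^{nT+1}$.

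The lower bounds use constructed, heavily congested systems. They limit scenario models and make no claim about other algorithms or typical feeders.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the bounds, Section 5 illustrates them, and Section 6 concludes. Proofs are in Appendix A.

## 2. Related Literature

### 2.1. Power Flexibility Aggregation

Chen et al. (2020) and Chen and Li (2021) studied interval offers in a setting where the whole trajectory is known before dispatch. Xie and Chen (2025) introduced the multistage model and ordered the optimal values of several approximations, without bounding their ratios.

Sequential information is known to reduce what storage can deliver. Li et al. (2019) define a price of causality for resource procurement and show that it can exceed one for a box of demand signals. Angeli et al. (2022) give two feasible demand signals that a fleet with availability windows cannot serve by a common causal policy.

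For nonconvex operation, Wedemeyer et al. (2026) observe that storage complementarity can invalidate designs checked on finitely many scenarios. Section 4.4 determines the worst-case size of such a failure in aggregation, up to a factor that depends only on $n$.

### 2.2. Scenario Bounds in Multistage RO

Exact vertex trees are familiar from min–max predictive control (Scokaert and Mayne, 1998). Hadjiyiannis et al. (2011) and Postek and den Hertog (2016) use finite scenario sets to bound adjustable RO problems. Maggioni et al. (2016) sample scenarios under nonanticipativity and study violation probabilities. Daryalal et al. (2023) obtain bounds from dual decision rules, and Thomä et al. (2022) prove approximation guarantees for piecewise affine policies. Robust dual dynamic programming (Georghiou et al., 2019) shares cuts between histories, so our lower bounds do not apply to it.

In a convex program, the number of scenarios needed to support the optimum is bounded in terms of the number of first-stage variables (Calafiore and Campi, 2005). Nonanticipativity couples the scenarios, so this argument no longer gives a small set. We know of no earlier matching bounds between the number of scenarios and the approximation factor in multistage aggregation.

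### 2.3. Sequential Prediction

Our convex lower bounds borrow from online learning. If a binary sequence belongs to a known list of $N$ sequences, the halving algorithm predicts it with at most $\log N$ mistakes (Littlestone, 1988). Fractional predictions reduce the total absolute error to $\frac12\log N$ (see Cesa-Bianchi et al., 1997; Filmus et al., 2023). Helmbold et al. (2000) study the trade-off between the two kinds of mistakes.

Lemma 4 below is an asymmetric form of the fractional bound, and Proposition 3 uses the exponential potential that is standard in this literature. Our contribution is to realize these games with storage and line limits, and to match the resulting bounds from above.

## 3. Scenario Models for Power Flexibility Aggregation

We use the model of Xie and Chen (2025), with periods $S_T=\{1,\dots,T\}$ of unit length and $T\ge2$.

### 3.1. Component Models

#### 3.1.1. Energy Storage System

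ESS $i$ has charging power $x_{it}\in[-P_i^D,P_i^C]$, and its SoC satisfies

$$
e_{it}=\kappa_ie_{i(t-1)}+G_i(x_{it})\in[\underline E_i,\overline E_i],\qquad
G_i(x)=\begin{cases}\eta_i^Cx,&x\ge0,\\ x/\eta_i^D,&x\le0.\end{cases}\tag{1}
$$

Here $\kappa_i,\eta_i^C,\eta_i^D\in(0,1]$, and $e_{i0}$ is given. These are the *general ESS constraints*. The *convex ESS constraints* replace the graph of $G_i$ over $[-P_i^D,P_i^C]$ by its convex hull. An ESS is *ideal* if both efficiencies equal one, in which case the two models agree. Otherwise it is *lossy*. All our constructions have $\kappa_i=1$.

#### 3.1.2. Power Network

Loads, generators and the network impose $(p_t,x_t,v_t)\in C_t$. Here $p_t$ is the power imported at the substation, $v_t$ collects the remaining variables, and $C_t$ is closed and convex. We assume that at least one trajectory has a feasible schedule.

A system is *convex* if it uses convex ESS constraints or has only ideal ESSs. Its feasible pairs of trajectories and schedules then form a convex set.

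Our upper bounds hold for arbitrary $C_t$. Our lower bounds use lossless DC power flow with constant line ratings. The next lemma lets us describe these networks more briefly.

**Lemma 1.** *Consider a DC network in which each nodal net load ranges over a bounded closed interval and each line flow is restricted to a nonempty closed interval. All intervals may depend on the period. There is an equivalent system with the same ESSs, with loads and generators, and with constant, symmetric, positive line ratings. Its network is a subdivision of the original one.*

Each construction in Section 4 has a *hub*, joined to the substation by a line that carries $p_t$. Feeder lines run from the hub to single nodes or to cells. A *cell* with parameter $\rho>1$ is a triangle attached at its apex. Its two legs have reactance $1$, and its base has reactance $\rho-1$. If the base nodes withdraw $x$ and $y$, Kirchhoff's laws give the three flows

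$$
\frac{\rho x+y}{\rho+1},\qquad\frac{x+\rho y}{\rho+1},\qquad\frac{x-y}{\rho+1}.\tag{2}
$$

By Lemma 1, we may bound or fix each of these expressions, and each feeder flow, separately in every period. Ratings and load ranges that we leave unspecified are finite and large enough for the schedules we exhibit.

### 3.2. Aggregation Models

For weights $\omega_t\ge0$, the *index* of a box is $\sum_t\omega_tw_t$. Define

$$
\mathrm{Scenario}(\Xi)=\sup\Big\{\sum_{t\in S_T}\omega_tw_t:\ (l,w)\text{ passes }\Xi\Big\}.\tag{3}
$$

Three models of Xie and Chen are special cases:

- **Multistage** has $\Xi=[0,1]^T$.
- **Enumeration** has $\Xi=\{0,1\}^T$.
- **Outer** has $\Xi=\{(0,\dots,0),(1,\dots,1)\}$.

Their **Two-Stage** model asks that the box pass each single scenario separately. For every $\Xi$, we have $\mathrm{Multistage}\le\mathrm{Scenario}(\Xi)$.

**Definition 2.** We say that $N$ scenarios *achieve the factor* $\gamma$ on a class of systems if, for each system in the class and each $\omega$, some $\Xi$ with $|\Xi|\le N$ satisfies $\mathrm{Scenario}(\Xi)\le\gamma\cdot\mathrm{Multistage}$.

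For comparison, the Two-Stage value of a convex system is always determined by $2T+1$ scenarios. For each extreme scenario, consider the boxes that pass it and whose index exceeds the Two-Stage value. These sets are convex in $\mathbb R^{2T}$ and have empty intersection. By Helly's theorem, at most $2T+1$ of them already have empty intersection.

## 4. Accuracy of Scenario Models

We first give upper bounds for convex systems and then match them from below. Radial networks and general ESS constraints are treated afterwards.

### 4.1. Upper Bounds Based on Blocks

For $K\subseteq S_T$, let $\Xi_K$ consist of the $2^{|K|}$ binary scenarios that vanish outside $K$.

**Lemma 2.** *Let the system be convex, and let $K$ be a random subset of $S_T$ with $\Pr(t\in K)=\theta_t$. If $(l,w)$ passes $\Xi_K$ for every possible value of $K$, then the box with lower ends $l_t$ and widths $\theta_tw_t$ is feasible.*

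The case $K=S_T$ is the identity $\mathrm{Enumeration}=\mathrm{Multistage}$ of Xie and Chen (2025, Corollary 1). Our proof adds an average over $K$ to their interpolation argument, and it gives an explicit disaggregation rule.

Partition $S_T$ into blocks $K_1,\dots,K_m$. The **Block** model is (3) with $\Xi=\Xi_{K_1}\cup\dots\cup\Xi_{K_m}$. If no block has more than $\lceil T/m\rceil$ periods, it uses at most $2m2^{T/m}$ scenarios.

**Proposition 1.** *Let the system be convex.*

*(i) If $(l,w)$ passes the Block test, then $(l,w/m)$ is feasible. Hence $\mathrm{Multistage}\le\mathrm{Block}\le m\cdot\mathrm{Multistage}$.*

*(ii) Let $1\le k\le T-1$ be an integer. If $(l,w)$ passes every subset of $\{0,1\}^T$ with $2^k$ elements, then $\big(l,\frac{k}{T-1}w\big)$ is feasible.*

### 4.2. Lower Bounds Based on Forecasting

Proposition 1 ignores all interaction between blocks, so one might expect a careful choice of scenarios to do much better. To show that it cannot, we build a system in which the DSO must forecast each setpoint one period ahead. Every forecast error permanently uses up storage capacity.

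**Lemma 3.** *For every $D>0$, there is a DC system $\mathcal F(D)$ with three cells and five ideal ESSs that has the following property. A box passes $\Xi$ if and only if there are forecasts $z_1=0$ and $z_t=z_t(\xi_1,\dots,\xi_{t-1})\in[-1,1]$ such that*

$$
\sum_{t\in S_T}|p_t(\xi)-z_t|\le D\qquad\text{for all }\xi\in\Xi.\tag{4}
$$

*With unit weights, $\mathrm{Multistage}=2D$.*

An unrestricted TSO can force an error of half the width in every period. A TSO confined to a short list of scenarios cannot, because a large error rules out much of the list. The next lemma quantifies this. We write $a^+=\max\{a,0\}$.

**Lemma 4.** *Let $p^1,\dots,p^J\in[-1,1]$, let $\pi_1,\dots,\pi_J>0$ sum to one, and let $q\in(0,1)$. There is $z\in[-1,1]$ such that*

$$
q(p^j-z)^++(1-q)(z-p^j)^+\le\tfrac12\log(1/\pi_j)\qquad\text{for all }j.
$$

For a finite set $\Xi$ and $\xi\in\Xi$, let $N_t$ count the scenarios that agree with $\xi$ in the first $t$ coordinates. Thus $N_0=|\Xi|$ and $N_T=1$. Suppose that the interval of period $t$ lies in $[-1,1]$. Apply Lemma 4 to the possible next setpoints, with the fractions $N_t/N_{t-1}$ as the numbers $\pi_j$. This gives a forecast that depends only on the past and satisfies

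$$
q(p_t-z_t)^++(1-q)(z_t-p_t)^+\le\tfrac12\log(N_{t-1}/N_t).\tag{5}
$$

The parameter $q$ may also depend on the past. For $q=1/2$, the bound reads $|p_t-z_t|\le\log(N_{t-1}/N_t)$, and these terms telescope.

**Proposition 2.** *Take unit weights.*

*(i) Let $N\ge2$. In $\mathcal F(\log N)$, a single box of index $\frac{T-1}{\log N}\cdot\mathrm{Multistage}$ passes every set of at most $N$ scenarios.*

*(ii) Let $2\le m\le T/3$ be an integer. In $\mathcal F(T/m-1)$, every $\Xi$ with $|\Xi|\le m2^{T/m}/8$ has $\mathrm{Scenario}(\Xi)>m\cdot\mathrm{Multistage}$.*

*(iii) In $\mathcal F(T)$, every $\Xi$ with $|\Xi|<2^T$ has $\mathrm{Scenario}(\Xi)>\mathrm{Multistage}$.*

*All three statements remain true if the Two-Stage constraints are added to (3).*

Part (i) with $N=2^k$ shows that the constant in Proposition 1(ii) is optimal. This is so even if the smaller box may be moved and reshaped.

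### 4.3. Lower Bound on Radial Networks

The system $\mathcal F(D)$ uses a loop to charge one ESS with errors of both signs. On a radial network we collect the two signs in separate ESSs. The DSO balances them by adjusting $q$ in (5), which costs only a lower-order term.

**Proposition 3.** *Let $T\ge3$ and $N\ge2$, and take unit weights. There is a radial DC system with five ideal ESSs and $\mathrm{Multistage}>0$ in which a single box of index at least*

$$
\frac{T-2}{\log N+4\sqrt{\log N}}\cdot\mathrm{Multistage}
$$

*passes every set of at most $N$ scenarios.*

### 4.4. Bounds under General ESS Constraints

Without convexity, the setpoints that can be served from a given state may have gaps. We construct exponentially many narrow gaps whose position depends on an earlier SoC decision. The DSO can shift the gaps away from a finite list of setpoints, but a feasible interval must fit between two consecutive gaps.

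**Proposition 4.** *Consider general ESS constraints, and let $n\ge1$.*

*(i) There is a finite set $\Xi$, depending only on $n$ and $T$, such that $\mathrm{Scenario}(\Xi)\le2^{nT+1}\cdot\mathrm{Multistage}$ for every system with at most $n$ lossy ESSs.*

*(ii) Let $T\ge6$ and $N\ge1$, fix efficiencies with $\eta^C\eta^D<1$, and take unit weights. There is a meshed DC system with $n$ ESSs of these efficiencies, $n+1$ ideal ESSs and $\mathrm{Multistage}>0$ in which a single box of index greater than $2^{n(T-5)-1}\cdot\mathrm{Multistage}$ passes every set of at most $N$ scenarios.*

The data of the system in (ii) depend on $N$, but its size does not. For $N=2^T$, the box passes the Enumeration test and is therefore feasible under convex ESS constraints. So the convex ESS model can also overestimate flexibility by this factor.

### 4.5. Comparison of Bounds

The following theorem collects Propositions 1–4.

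**Theorem 1.**

*(i) Let $N^*(T,m)$ be the least number of scenarios that achieves the factor $m$ on convex systems. Then $N^*(T,1)=2^T$, and for integers $2\le m\le T/3$,*

$$
\tfrac18\,m2^{T/m}<N^*(T,m)\le2\,m2^{T/m}.
$$

*(ii) Let $1\le k\le T-1$ be an integer. The largest $\theta$ such that, in every convex system, $(l,\theta w)$ is feasible whenever $(l,w)$ passes all sets of $2^k$ scenarios is $\theta=k/(T-1)$.*

*(iii) Let $T\to\infty$ with $\log T=o(\log N)$ and $\log N=o(T)$. The best factor achieved by $N$ scenarios on convex systems is $(1+o(1))\,T/\log N$. The same holds on radial DC systems with five ideal ESSs.*

*(iv) Let $T\ge6$ and $n\ge1$. Consider general ESS constraints with at most $n$ lossy ESSs and any number of ideal ones. Some finite number of scenarios achieves the factor $2^{nT+1}$, and no finite number achieves $2^{n(T-5)-1}$.*

## 5. Case Studies

### 5.1. Simple Examples

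The two examples below use neither cells nor Lemma 1. The first shows that the order $T/\log N$ occurs on a network with one line.

**Example 1.** Let $T=3R$ and $N\ge2$. Put $k=\log N$, $D=k/2+2\sqrt k$ and $\varepsilon=1/T$. A line of rating $1$ feeds a node with three ideal ESSs.

| ESS | SoC range | Initial SoC | $P^C$ | $P^D$ |
|---|---|---|---|---|
| 1 | $[0,2]$ | $2$ | $2$ | $2$ |
| 2 | $[0,D+2R]$ | $0$ | $2$ | $\varepsilon$ |
| 3 | $[0,D+1]$ | $D$ | $\varepsilon$ | $2$ |

The horizon consists of $R$ rounds of three periods. The net load is flexible in $[0,2]$ in the first period of a round, equals $1$ in the second, and equals $-5-\varepsilon$ in the third. The second periods have weight one, and the others have weight zero.

In the third period, the line rating forces all ESSs to charge at full power. ESS 1 must therefore be empty after the second period. If $g$ is its SoC after the first period and $z=1-g$, the second setpoint satisfies $p-z=x_2+x_3$.

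Sum over all second periods. ESS 2 charges at most $D+1$ and discharges at most $1$. ESS 3 discharges at most $D+1$ and charges at most $1$. Hence $\sum|p-z|\le2D+4$. The TSO can always pick the endpoint farther from $z$, so $\mathrm{Multistage}\le4D+8$.

Now offer $\{0\}\times[-1,1]\times\{-1\}$ in every round. For any $N$ scenarios, the forecasts in the proof of Proposition 3 keep the total error of each sign at most $D$. The DSO sets $g$ with the flexible load, sends positive errors to ESS 2, and covers negative errors from ESS 3. The box passes, and its index $2R$ is at least $T/(3k+12\sqrt k+12)$ times the optimum.

The second example shows that, under general ESS constraints, endpoint enumeration can accept an infeasible box even without a network.

**Example 2.** A single node has two identical ESSs with efficiencies $1/2$, power ratings $4$, SoC range $[0,3]$ and initial SoCs $(2,0)$. Consider the box $[0,3]\times[-1,3/2]\times\{8\}$.

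The last setpoint adds $2$ to each SoC, so both SoCs must be at most $1$ after period 2. Let $a\ge b$ be the two SoCs after period 1. Serving $p_2=-1$ requires $a+b\ge2$, and hence $a\ge1$. Serving $p_2=3/2$ then requires $b<1$ and $(1-a)/2+2(1-b)\ge3/2$, that is, $a+4b\le2$. Thus $a=2$ and $b=0$.

The states $(2,0)$ and $(0,2)$ do serve both endpoints of period 2, by moving to $(0,0)$ or $(1,1)$. They are reached exactly when $p_1=0$ and $p_1=3$, respectively. The box therefore passes the Enumeration test, although every interior value of $p_1$ lets the TSO force a violation.

### 5.2. Numerical Values of the Bounds

Table 1 evaluates Theorem 1(i) for hourly and quarter-hourly days. With equal blocks, the Block model has $m(2^{T/m}-1)+1$ scenarios.

**Table 1.** Scenarios needed for the factor $m$ on convex systems.

| $T$ | $m$ | Insufficient in the worst case | Sufficient |
|---|---|---|---|
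| 24 | 1 | 16,777,215 | 16,777,216 |
| 24 | 2 | 1,024 | 8,191 |
| 24 | 3 | 96 | 766 |
| 96 | 2 | $2^{46}$ | $2^{49}-1$ |
| 96 | 4 | $2^{23}$ | $2^{26}-3$ |

By Proposition 2(i), the best choice of one million scenarios can overestimate the flexibility of a 96-period day by a factor above $4.7$.

## 6. Conclusion

We have determined how far the enumeration of Xie and Chen can be reduced by selecting scenarios, in the worst case and for linear flexibility indices. There are three main findings. 1) For convex systems and integers $2\le m\le T/3$, the Block model achieves the factor $m$ with fewer than 16 times the minimum number of scenarios. 2) Radial topology does not improve the leading term $T/\log N$ in the range of Theorem 1(iii). 3) Under complementarity, with a fixed number $n$ of lossy ESSs, the best factor that a fixed number of scenarios can guarantee is $\Theta(2^{nT})$.

An offer that has passed many scenario tests should therefore not be assumed deliverable. For convex systems, Lemma 2 gives a safe way to shrink it. Conversely, a large gap between an inner approximation and a scenario bound need not mean that the inner approximation is poor. In $\mathcal F(D)$ a fixed ESS schedule is optimal, yet small scenario sets cannot confirm this.

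Two questions remain open here. One is how the trade-off improves when the network has a guaranteed operating margin. The other is the best factor for radial networks under general ESS constraints.

## Appendix A. Proofs

**Proof of Lemma 1.** All injections are bounded. We can therefore choose $F>0$ such that $[-F,F]$ contains every possible flow and meets every prescribed interval. Intersect each interval with $[-F,F]$.

Fix a line and a period, with flow $f$ and interval $[a,b]$. Split the line into three segments, each with one third of its reactance, and rate them $F$, $F$ and $3F$. Put

$$
c_1=F-b,\qquad c_2=-F-a,\qquad c_3=a+b.
$$

Add the fixed injections $c_1$, $c_2-c_1$, $c_3-c_2$ and $-c_3$ at the four nodes along the line. They sum to zero and create the flows $c_1,c_2,c_3$ on the segments. Since $c_1+c_2+c_3=0$, they cause no angle difference between the ends of the line and no flow elsewhere.

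The segments now carry $f+c_1$, $f+c_2$ and $f+c_3$. The first two ratings require $f\in[b-2F,b]\cap[a,a+2F]=[a,b]$, and the third then holds automatically. Finally, any bounded net load interval is obtained from a flexible load and a generator with fixed output. ∎

**Proof of Lemma 2.** For each $K$, let $s^K(\zeta)$, $\zeta\in\Xi_K$, be schedules as in Definition 1. Given $\xi\in[0,1]^T$, draw $K$. Then draw independent bits $\zeta_t$ with mean $\xi_t$ for $t\in K$, and put $\zeta_t=0$ for $t\notin K$. Define the deterministic schedule

$$
s(\xi)=\mathbb E\big[s^K(\zeta)\big].
$$

By convexity, it is feasible and delivers $l_t+\theta_t\xi_tw_t$ in period $t$. The period-$t$ part of $s^K(\zeta)$ depends only on $K$ and $\zeta_1,\dots,\zeta_t$. Its expectation therefore depends only on $\xi_1,\dots,\xi_t$. ∎

**Proof of Proposition 1.** For (i), apply Lemma 2 with $K$ uniform among the $m$ blocks.

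For (ii), let $K$ consist of period 1 and a uniformly chosen $k$-element subset of $\{2,\dots,T\}$. Split $\Xi_K$ according to the value of $\xi_1$. Each half has $2^k$ elements, so the box passes it. Scenarios in different halves differ in their first coordinate and are not coupled by nonanticipativity. The box therefore passes $\Xi_K$.

Lemma 2 applies with $\theta_1=1$ and $\theta_t=k/(T-1)$ for $t\ge2$. Shortening the first interval preserves feasibility. ∎

**Proof of Lemma 3.** The hub has no load. One cell is an accumulator, and the other two are registers.

*Accumulator.* Take $\rho=3$. One base node has an initially empty ESS with range $[0,D/2]$ and power $x$. The other has a flexible net load $y$. Using (2), impose $3x+y\ge0$ and $x-y\ge0$. In terms of the feeder flow $d=x+y$, these constraints say that $x\ge|d|/2$. Hence the accumulator can accept flows $d_1,\dots,d_T$ exactly when $\sum_t|d_t|\le D$. It can do so without anticipation by choosing $x_t=|d_t|/2$.

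*Registers.* A register has a flexible net load at its apex and an ESS with range $[0,1]$ at each base node. The ESS powers are $x$ and $y$, and the initial SoCs are $(1,0)$. We use two operating modes.

- In a *write* period, the feeder flow is zero and $x-y=-1$. Starting from $(1,0)$, the SoCs become $(g,g)$. The apex load lets the DSO choose any $g\in[0,1]$.
- In a *read* period, the apex load is zero and $x-y=1$. Starting from $(g,g)$, the SoC difference becomes $1$, so the SoCs must become $(1,0)$. The feeder flow is $x+y=1-2g$.

The first register writes in odd periods and reads in even periods. The second has zero powers and zero apex load in period 1. Afterwards it writes in even periods and reads in odd periods.

The total register withdrawal $z_t$ is thus zero for $t=1$. For $t\ge2$, it is an arbitrary number in $[-1,1]$ that is fixed in period $t-1$. Balance at the hub gives $d_t=p_t-z_t$, which proves the characterization (4).

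*Optimal value.* Take a feasible box. Choose $\xi_t\in\{0,1\}$ successively so that $p_t$ is an endpoint farthest from $z_t$. Then $|p_t-z_t|\ge w_t/2$, and (4) gives $\sum_tw_t\le2D$. Conversely, every box centered at zero with $\sum_tw_t=2D$ is feasible, using $z_t=0$ and the fixed accumulator power $w_t/2$. ∎

**Proof of Lemma 4.** Put $r_j=\frac12\log(1/\pi_j)$. The condition for index $j$ says that

$$
z\in I_j=\big[p^j-r_j/q,\ p^j+r_j/(1-q)\big].
$$

Each $I_j$ meets $[-1,1]$. Finitely many pairwise intersecting intervals have a common point, so it suffices to show that $I_i$ meets $I_j$ whenever $i\ne j$ and $p^i\le p^j$.

Let $h$ be the binary entropy. Since $\pi_i+\pi_j\le1$, Gibbs' inequality gives $qr_i+(1-q)r_j\ge h(q)/2$. We also have the standard bound $h(q)\ge4q(1-q)$. Indeed, with $s=2q-1$,

$$
1-h(q)=\sum_{\nu\ge1}\frac{s^{2\nu}}{2\nu(2\nu-1)\ln2}\le s^2,
$$

because the coefficients sum to one. Dividing by $q(1-q)$ yields $r_i/(1-q)+r_j/q\ge2\ge p^j-p^i$. Hence the two intervals meet. ∎

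**Proof of Proposition 2.** (i) Take the box $\{0\}\times[-1,1]^{T-1}$. There is no error in period 1. By (5) with $q=1/2$, the later errors sum to at most $\log N_1\le\log N$. The box therefore passes. Its index is $2(T-1)$, whereas $\mathrm{Multistage}=2\log N$.

(ii) Put $M=2^{T/m-3}\ge1$. Then $|\Xi|\le mM$ and $D=T/m-1=2+\log M$. Call a prefix, possibly empty, *heavy* if more than $M$ scenarios extend it. Otherwise call it *light*.

The heavy prefixes form a tree, which may be empty. Its leaves are extended by disjoint sets of more than $M$ scenarios, so there are at most $m-1$ leaves. Consequently, at most $m-2$ prefixes have two or more heavy children. Let $J$ consist of period 1 and the periods in which these prefixes branch, so that $|J|\le m-1$.

Offer $\{0\}$ in the periods of $J$, and forecast zero there. In every other period, offer $[-1,1]$ and forecast as follows:

- At a heavy prefix, forecast the setpoint of its unique heavy child, or zero if it has none.
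- At a light prefix, use (5) with $q=1/2$.

Along any scenario, steps between heavy prefixes have no error. There is at most one step from a heavy prefix to a light one, and its error is at most $2$. The errors from the first light prefix onward sum to at most $\log M$. Thus (4) holds. The index is at least $2(T-m+1)$, which exceeds $2(T-m)=m\cdot\mathrm{Multistage}$.

(iii) Group the scenarios by their first coordinate. At most one group has $2^{T-1}$ or more members. Let $\xi^*$ be its first coordinate, or let $\xi^*=0$ if there is no such group. Choose $\delta\in(0,1]$ so that every group with first coordinate other than $\xi^*$ has at most $2^{T-1-\delta}$ members.

Set $l_1=-1-\delta\xi^*$ and $w_1=2+\delta$, and offer $[-1,1]$ in all later periods. In the group of $\xi^*$, the first setpoint is $2\xi^*-1\in[-1,1]$, so zero forecasts give total error at most $T$. In every other group, $|p_1|\le1+\delta$, and (5) bounds the later errors by $T-1-\delta$ in total. The box passes, and its index $2T+\delta$ exceeds $\mathrm{Multistage}=2T$.

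Finally, all three boxes satisfy the Two-Stage constraints. When the trajectory is known, take $z_t=p_t$ for $t\ge2$. The total error $|p_1|$ is zero in (i) and (ii), and it is at most $2\le T$ in (iii). ∎

**Proof of Proposition 3.** Put $k=\log N\ge1$ and $D=k/2+2\sqrt k$. The hub has no load and feeds five leaves, each with one ideal ESS.

*Registers.* Three leaves have an ESS with range $[0,2]$ and a local net load. For each $t\in\{2,\dots,T-1\}$, the leaf with number $t\bmod3$ operates as follows:

- In period $t-1$, its feeder flow is zero and its net load is flexible. The DSO can reach any SoC $g\in[0,2]$.
- In period $t$, its net load is $1$ and its feeder is unrestricted.
- In period $t+1$, its feeder flow is zero and its net load is $-2$. The ESS must charge by $2$.

In any other period, its feeder flow and net load are zero. The third step forces the ESS to be empty after period $t$. Its feeder flow in period $t$ is therefore $z_t=1-g\in[-1,1]$, which is fixed in period $t-1$. Put $z_1=z_T=0$.

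*Accumulators.* The other two leaves have no load and have ESSs with range $[0,D]$. One starts empty, and its feeder permits only charging. The other starts full, and its feeder permits only discharging. Define

$$
A_t=\sum_{s\le t}(p_s-z_s)^+,\qquad B_t=\sum_{s\le t}(z_s-p_s)^+.
$$

A box passes $\Xi$ exactly when some forecasts ensure $A_T\le D$ and $B_T\le D$ on $\Xi$. As in Lemma 3, the TSO can force $A_T+B_T\ge\sum_tw_t/2$. Small boxes centered at zero are feasible, so $0<\mathrm{Multistage}\le4D$.

*Forecasts.* Take the box $\{0\}\times[-1,1]^{T-2}\times\{0\}$ and any $\Xi$ with $|\Xi|\le N$. Periods 1 and $T$ have no error. Put

$$
\lambda=\frac1{2\sqrt k},\qquad\mu=\frac{e^{2\lambda}-1}{2},\qquad\Psi_t=e^{\lambda A_t}+e^{\lambda B_t}.
$$

In each remaining period, use (5) with $q=e^{\lambda A_{t-1}}/\Psi_{t-1}$. Errors have magnitude at most $2$, and convexity gives $e^{\lambda a}\le1+\mu a$ for $a\in[0,2]$. Hence

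$$
\frac{\Psi_t}{\Psi_{t-1}}\le1+\mu\big[q(p_t-z_t)^++(1-q)(z_t-p_t)^+\big]\le\exp\Big(\frac\mu2\log\frac{N_{t-1}}{N_t}\Big).
$$

Multiplying these inequalities gives $\Psi_T\le2e^{\mu k/2}$. Since $2\lambda\le1$, we have $\mu\le\lambda+2\lambda^2$. Therefore

$$
\max\{A_T,B_T\}\le\frac{\ln2}{\lambda}+\frac{\mu k}{2\lambda}\le\frac k2+\Big(2\ln2+\frac12\Big)\sqrt k\le D.
$$

The box passes. The ratio of its index to Multistage is at least $2(T-2)/(4D)=(T-2)/(k+4\sqrt k)$. ∎

**Proof of Proposition 4.** (i) Put $Q_t=2^{n(T-t+1)}$. For each $t$, let $\Xi$ contain the $Q_t+1$ scenarios with $\xi_t\in\{0,1/Q_t,\dots,1\}$ and all other coordinates zero.

Suppose that $(l,w)$ passes $\Xi$, and fix $t$. The schedules of these $Q_t+1$ scenarios agree before period $t$. For each schedule, record whether $x_{is}\ge0$ or $x_{is}<0$ for every lossy ESS $i$ and every $s\ge t$. There are at most $Q_t$ such patterns, so two schedules have the same pattern.

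Each $G_i$ is linear on either half-line, and each $C_s$ is convex. All convex combinations of these two schedules are therefore feasible, and they still agree before period $t$. This gives a feasible box with width at least $w_t/Q_t$ in period $t$ and width zero elsewhere. Hence $\omega_tw_t\le Q_t\cdot\mathrm{Multistage}$. Summing over $t$ proves the claim, since $\sum_tQ_t<2^{nT+1}$.

(ii) Write $G(x)=\alpha x-\beta|x|$, where

$$
\alpha=\tfrac12(1/\eta^D+\eta^C),\qquad\beta=\tfrac12(1/\eta^D-\eta^C)>0.
$$

Put $\rho=(\alpha\eta^D)^{-1/2}$, which exceeds one because $\alpha\eta^D=(1+\eta^C\eta^D)/2<1$. Also put

$$
L=n(T-5),\qquad r=2^{-L}\Big(1-\frac1{4N}\Big).
$$

For $1\le i\le n$ and $3\le t\le T-3$, choose $c_{it}>0$ so that the $L$ numbers $(1-1/\rho)c_{it}$ are $2^{-1},\dots,2^{-L}$ in some order. Let $c_i=\sum_tc_{it}$.

*The system.* The hub has a flexible net load and a feeder to an ideal ESS, called the buffer. It also feeds $n$ cells with parameter $\rho$ and no loads. The base nodes of cell $i$ have a lossy ESS with power $x_{it}$ and an ideal ESS with power $y_{it}$. We measure each SoC from its initial value and give it the range $[-H,H]$, with $H$ large. The substation line fixes $p_t=0$ for all $t\ne2$. Using (2), impose the following constraints.

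| Period | Hub load | Buffer power | Cell $i$ |
|---|---|---|---|
| $1$ | flexible | free | $x=y=0$ |
| $2$ | zero | free | $x=y=0$ |
| $3,\dots,T-3$ | zero | free | $x+\rho y=0$ and $-c_{it}\le x\le c_{it}$ |
| $T-2$ | flexible | zero | $\rho x+y=-c_i/\rho$ |
| $T-1,\ T$ | flexible | prescribed | $x$ and $y$ prescribed |

The bound on $x$ is imposed through $x-y=(1+1/\rho)x$. Fixing two expressions in (2) prescribes both $x$ and $y$.

The last two periods test the SoCs reached after period $T-2$. To require $e\in[a,b]$, prescribe powers that change the SoC first by $H-b$ and then by $b-a-2H$. The SoC becomes $e+H-b$ and then $e-a-H$. Both values lie in $[-H,H]$ exactly when $a\le e\le b$.

In this way we require the buffer to be in $[-r,r]$ after period $T-2$. In cell $i$, we require the ideal ESS to be at $0$ and the lossy ESS to be at $-(\alpha+\beta)c_i$.

*Each cell makes binary choices.* Let $X_i=\sum_{t=3}^{T-3}x_{it}$, so that $|X_i|\le c_i$. The requirement on the ideal ESS is equivalent to $y_{i(T-2)}=X_i/\rho$. It follows that

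$$
x_{i(T-2)}=-\frac{c_i+X_i}{\rho^2}\le0,\qquad G(x_{i(T-2)})=-\alpha(c_i+X_i).
$$

The SoC of the lossy ESS after period $T-2$ is then

$$
\alpha X_i-\beta\sum_{t=3}^{T-3}|x_{it}|-\alpha(c_i+X_i)=-\alpha c_i-\beta\sum_{t=3}^{T-3}|x_{it}|.
$$

This equals $-(\alpha+\beta)c_i$ if and only if $x_{it}=\pm c_{it}$ for every $t\in\{3,\dots,T-3\}$. All choices of signs are allowed.

The total energy that the cells draw from the buffer is therefore $\sum_{j=1}^L\pm2^{-j}$. These sums are exactly the $2^L$ odd multiples of $2^{-L}$ in $(-1,1)$. Let $Y$ be the union of the closed intervals of radius $r$ around them. The intervals are disjoint, and $[-1,1]\setminus Y$ has measure $2-2^{L+1}r=1/(2N)$.

Let $\sigma$ be the buffer's SoC after period 1, which the DSO chooses through the hub load. After period 2, the buffer is at $\sigma+p_2$. The schedule can be completed if and only if $\sigma+p_2\in Y$.

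*The gap.* In a feasible box, only period 2 can have positive width. Its whole interval, shifted by a single $\sigma$, must lie in one component of $Y$. Conversely, any component gives a feasible box with $\sigma=0$. Thus $\mathrm{Multistage}=2r<2^{1-L}$.

Now offer $[-1/2,1/2]$ in period 2 and $\{0\}$ elsewhere. Given at most $N$ scenarios, each one excludes a set of values $\sigma\in[-1/2,1/2]$ of measure at most $1/(2N)$. Some $\sigma$ is therefore suitable for all of them. Use it in period 1, and choose all later decisions as functions of $p_2$. These schedules are nonanticipative, so the box passes. Its index is $1$, which exceeds $2^{L-1}\cdot\mathrm{Multistage}$. ∎

**Proof of Theorem 1.** Part (i) follows from Proposition 1(i) and Proposition 2(ii) and (iii). Part (ii) follows from Proposition 1(ii) and Proposition 2(i). Part (iv) is Proposition 4.

For (iii), put $b=\lfloor\log N-\log T\rfloor=(1-o(1))\log N$, and use $m=\lceil T/b\rceil$ blocks of at most $b$ periods. The Block model then has at most $T2^b\le N$ scenarios and achieves the factor $m=(1+o(1))\,T/\log N$. Proposition 3 gives the matching lower bound on both classes. ∎
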